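# Saturation of Gaussian Approximation on Riemannian Manifolds and Positive Scalar Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract**

Convolution with the Gaussian kernel on a compact submanifold of $\mathbb R^n$ approximates smooth functions with error $O(\sigma^2)$. We ask which manifolds can be embedded so that some probability density is approximated faster. The answer is topological. Such a manifold must carry a metric of positive scalar curvature. For 2-connected manifolds of dimension at least five this condition is also sufficient, and the uniform density can then be approximated with error $O(\sigma^4)$. In particular, the best order of Gaussian approximation distinguishes the standard sphere from certain exotic spheres. We also answer the question for all manifolds of dimension at most three and for simply connected manifolds of dimension four. For the sign-changing functions of binary classification, the obstruction disappears in every dimension $d\ge2$. The main tools are an isometric embedding theorem with prescribed length of the mean curvature vector and a surgery theorem for pinched immersions. Learning rates for Parzen windows follow.

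**Key words and phrases:** Gaussian kernels, saturation, isometric embedding, positive scalar curvature, surgery, exotic spheres, Parzen windows.

## 1 Introduction and Gaussian Saturation

Gaussian kernel methods see a manifold only through Euclidean distances. Their approximation error therefore depends on how the manifold is embedded. Ye and Zhou [29] proved that the basic Gaussian operator has $L^p$ error of order $\sigma^2$. They remarked that saturation prevents a higher order on smoother Sobolev spaces, and they drew attention to the role of the embedding.

These two remarks suggest a question. *Which manifolds have an embedding for which the Gaussian operator approximates at least one probability density with error $o(\sigma^2)$?* The Nash embedding theorem leaves so much freedom that one might expect all manifolds to qualify. We show that the answer depends on the topology, and even on the smooth structure.

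### 1.1 Gaussian operators

All manifolds and immersions are $C^\infty$, and *closed* means compact without boundary. Let $X\subset\mathbb R^n$ be a connected closed submanifold of dimension $d$ with Riemannian volume measure $V$. The operator studied in [29] is

$$
I_\sigma(f)(x)=\frac1{(\sqrt{2\pi}\sigma)^d}\int_XK_\sigma(x,y)f(y)\,dV(y),\qquad K_\sigma(x,y)=\exp\Big(-\frac{\|x-y\|^2}{2\sigma^2}\Big).\tag{1.1}
$$

Theorem 2 of [29] gives $\|I_\sigma(f)-f\|_{L^p(X)}\le C_X\|f\|_{H^p_2(X)}\sigma^2$. If $f$ is a probability density, then $I_\sigma(f)-f$ is the bias of the Gaussian kernel density estimator.

### 1.2 Earlier work on saturation

Yang and Dunson [28] met the second order barrier in Gaussian process regression and attributed it to curvature. Higher orders have since been reached by changing the approximation scheme. Hamm and Steinwart [9] and Lei, Shi and Yuan [17] use signed combinations of Gaussians, while Tang, Wu, Cheng and Dunson [25] correct the input function. Those schemes work on every manifold, and they do not tell us when the positive operator (1.1) can do better.

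The $\sigma^2$ term of $I_\sigma$ is known; see Smolyanov, von Weizsäcker and Wittich [23]. The same curvature expression governs the volume of small extrinsic balls (Karp and Pinsky [12]). Its vanishing is a necessary condition in the work of Kowalski and Preiss [14] on uniform measures. We know of no earlier result that decides, for a general class of high-dimensional manifolds, when some embedding makes this term vanish.

### 1.3 Positive scalar curvature

A closed spin manifold $M$ of dimension $d$ has a spin bordism invariant $\alpha(M)$. It is a nonzero multiple of the $\hat A$-genus if $4\mid d$, lies in $\mathbb Z/2$ if $d\equiv1,2\pmod 8$, and is zero otherwise. It vanishes if $M$ has a metric of positive scalar curvature [10]. The converse holds for simply connected $M$ with $d\ge5$, by Gromov and Lawson [6] and Stolz [24]. Every 2-connected manifold (one with $\pi_1=\pi_2=0$) is spin.

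Our construction follows the strategy of [6, 24]. The closest geometric work is that of Florit and Hanke [3], who carried out this strategy for Euclidean immersions. In the notation below, they obtain immersions with $|A|^2<|H|^2$. Our problem requires the equation $|A|^2=\frac12|H|^2$. Surgery in higher codimension for intrinsic curvature conditions is due to Labbi [16] and Hoelzel [11], and our use of 2-connectedness follows [16].

## 2 Main Results on Riemannian Manifolds

In this section $M$ is a connected closed manifold of dimension $d$. An embedding of $M$ may have any codimension. We identify $M$ with its image $X$ and use the induced metric.

**Definition 1.** *Let $1\le p\le\infty$. A nonzero function $f\in L^p(X)$ is **exceptional** if*

$$
\liminf_{\sigma\to0}\ \sigma^{-2}\|I_\sigma(f)-f\|_{L^p(X)}=0.
$$

We shall see in Proposition 1 that exceptional functions are smooth, that the notion does not depend on $p$, and that their error is $O(\sigma^4)$.

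**Example 1.** *On the unit sphere $S^2\subset\mathbb R^3$, direct integration gives $I_\sigma(1)=1-e^{-2/\sigma^2}$, so constants are exceptional. A round sphere of dimension $d\ge3$ has no exceptional function (see §3.1).*

Our first main result answers the question for 2-connected manifolds.

**Theorem 1.** *Let $M$ be 2-connected and $d\ge5$. The following are equivalent.*

*(a) $M$ has an embedding for which $\|I_\sigma(1)-1\|_{L^\infty(X)}=O(\sigma^4)$ as $\sigma\to0$.*

*(b) $M$ has an embedding that carries a nonnegative exceptional function.*

*(c) $\alpha(M)=0$; that is, $M$ admits a metric of positive scalar curvature.*

For every $d\ge9$ with $d\equiv1,2\pmod8$ there is a manifold $\Sigma$ homeomorphic to $S^d$ with $\alpha(\Sigma)\ne0$ [10]. This gives the following consequence.

**Corollary 1.** *In these dimensions $S^d$ has an embedding on which constants are approximated with error $O(\sigma^4)$. On every embedding of $\Sigma$, every nonzero nonnegative $f\in L^p$ satisfies $\|I_\sigma(f)-f\|_{L^p}\ge c\,\sigma^2$ for some $c>0$ and all small $\sigma$.*

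Our second main result gives the obstruction for arbitrary manifolds. In dimensions three and four it is much stronger than positive scalar curvature.

**Theorem 2.** *Suppose that $X$ carries a nonnegative exceptional function. Then $d\ge2$, and the metric of $X$ is conformal to one of positive scalar curvature. Moreover:*

*(a) if $d=2$, then $X$ is a round sphere;*

*(b) if $d=3$, then $X$ is diffeomorphic to $S^3$;*

*(c) if $d=4$ and $X$ is simply connected, then $X$ is diffeomorphic to $S^4$, $\mathbb{CP}^2$ or $S^2\times S^2$.*

*Conversely, each of these five manifolds has an embedding on which constants are exceptional.*

Thus a homotopy 4-sphere satisfies condition (b) of Theorem 1 if and only if it is diffeomorphic to $S^4$.

We do not know whether Theorem 1 extends to all simply connected manifolds with $d\ge5$. For them, positive scalar curvature is exactly what is needed to make the $\sigma^2$ term arbitrarily small relative to the second fundamental form $A$.

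**Theorem 3.** *Let $M$ be simply connected, $d\ge5$ and $0<\varepsilon<\frac18$. Then $M$ admits a metric of positive scalar curvature if and only if it has an embedding such that, for all small $\sigma$,*

$$
|I_\sigma(1)(x)-1|\le\varepsilon\,|A(x)|^2\sigma^2\qquad\forall x\in X.\tag{2.1}
$$

In binary classification, the function being smoothed is the product of the regression function $f_\rho(x)=P(y=1|x)-P(y=-1|x)$ and the marginal density. Its sign is the Bayes rule. A nonempty decision boundary removes the topological obstruction.

**Theorem 4.** *Let $d\ge2$, and let $f_\rho\in C^\infty(M)$ change sign and have $0$ as a regular value. Then there are an embedding of $M$ and a smooth positive probability density $\varrho$ such that*

$$
\|I_\sigma(f_\rho\varrho)-f_\rho\varrho\|_{L^\infty(X)}=O(\sigma^4).
$$

These results concern individual functions. On a fixed embedding the exceptional functions span a finite-dimensional space, so the order $\sigma^2$ of [29] remains sharp over Sobolev balls. We do not estimate the ambient dimension $n$.

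Theorems 1–3 are proved in Section 3. Theorem 4 and the learning rates are proved in Section 4.

## 3 Fourth Order Approximation on Manifolds by Gaussians

### 3.1 The potential of an immersion

Let $\Phi:M\to\mathbb R^n$ be an immersion. Write $g=d\Phi\cdot d\Phi$ for the induced metric, $\Delta=\operatorname{div}\nabla$ for its Laplacian, $A$ for the second fundamental form, and $H=\operatorname{tr}A=\Delta\Phi$ for the mean curvature vector. By the Gauss equation the scalar curvature is $R=|H|^2-|A|^2$. We call

$$
W=W_\Phi=\tfrac12|A|^2-\tfrac14|H|^2=\tfrac14|H|^2-\tfrac12R=\tfrac14\big(|A|^2-R\big)\tag{3.1}
$$

the **potential** of $\Phi$. The following expansion is known (see [23, 17]). We include the computation to fix the constants.

**Lemma 1.** *For $f\in C^\infty(X)$ we have, uniformly on $X$,*

$$
I_\sigma(f)=f+\tfrac{\sigma^2}2(\Delta f+Wf)+O(\sigma^4).\tag{3.2}
$$

*Proof.* In normal coordinates $y=\exp_xu$,

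$$
\|x-y\|^2=|u|^2-\tfrac1{12}|A(u,u)|^2+O(|u|^5),\qquad dV=\big(1-\tfrac16\mathrm{Ric}(u,u)+O(|u|^3)\big)du.
$$

Geodesic and Euclidean distances on $X$ are comparable. Hence points at geodesic distance greater than $\sigma^{3/4}$ from $x$ contribute $O(\sigma^N)$ for every $N$.

On the remaining region put $u=\sigma z$, with $|z|\le\sigma^{-1/4}$. By Taylor's formula, the integrand is the standard Gaussian density in $z$ multiplied by

$$
f(x)+\sigma q_1(z)+\sigma^2q_2(z)+\sigma^3q_3(z)+O\big(\sigma^4(1+|z|)^{N_0}\big).
$$

Here $N_0$ is fixed, $q_1$ and $q_3$ are odd polynomials, and

$$
q_2(z)=\tfrac12\nabla^2f(z,z)+f(x)\big(\tfrac1{24}|A(z,z)|^2-\tfrac16\mathrm{Ric}(z,z)\big).
$$

The Gaussian means of $|A(z,z)|^2$ and $\mathrm{Ric}(z,z)$ are $|H|^2+2|A|^2$ and $R$. So $q_2$ has mean $\frac12(\Delta f+Wf)$. □

**Proposition 1.** *A nonzero $f\in L^p(X)$ is exceptional if and only if it is smooth and*

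$$
\Delta f+Wf=0.\tag{3.3}
$$

*In that case $\|I_\sigma(f)-f\|_{L^\infty(X)}=O(\sigma^4)$. If also $f\ge0$, then $f>0$.*

*Proof.* Let $f$ be exceptional, and let $\sigma\to0$ along a sequence realizing the lower limit. For $\varphi\in C^\infty(X)$, Lemma 1 and the symmetry of $K_\sigma$ give

$$
\tfrac12\int_Xf(\Delta\varphi+W\varphi)\,dV=\lim\sigma^{-2}\int_Xf\,(I_\sigma\varphi-\varphi)\,dV=\lim\sigma^{-2}\int_X\varphi\,(I_\sigma f-f)\,dV=0.
$$

By elliptic regularity $f$ is a smooth solution of (3.3). The converse and the error bound follow from Lemma 1. The last assertion is the strong maximum principle. □

On the unit sphere $W=d(2-d)/4$. This is negative for $d\ge3$, so $\Delta+W$ is injective, as claimed in Example 1.

### 3.2 Isometric embeddings with prescribed potential

The next result turns the equation (3.3) into a strict inequality: the potential can be raised at will without changing the metric. The proof follows the pattern of Nash [20], combining an oscillating approximate solution with an implicit function theorem. Related theorems on isometric maps with prescribed curvature are in Gromov [5, §3.1.5].

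**Proposition 2.** *Let $M$ be closed, let $\Phi_0:M\to\mathbb R^{n_0}$ be an immersion with induced metric $g$, and let $U\in C^\infty(M)$ satisfy $U>W_{\Phi_0}$. Then there is an embedding $\Phi$ of $M$ in some Euclidean space with induced metric $g$ and $W_\Phi=U$.*

We use the Nash–Moser theorem in the following form [7, Theorem III.1.1.3]. A smooth tame map between tame Fréchet spaces is locally surjective if its derivative has a smooth tame family of right inverses. Nonlinear differential operators on a closed manifold are smooth tame maps [7, Corollary II.2.2.7].

*Proof.* Throughout, $\nabla$, $\Delta$ and $\operatorname{tr}$ refer to the fixed metric $g$. For a smooth map $u$ from $M$ to a Euclidean space, put

$$
Q(u)=\big(du\cdot du,\ |\Delta u|^2\big).
$$

The map $Q$ is quadratic, and $Q((u_1,u_2))=Q(u_1)+Q(u_2)$ for maps into an orthogonal sum. Put $h=4U+2R$. By (3.1) we have $h>|\Delta\Phi_0|^2$, and we must find an embedding with $Q(\Phi)=(g,h)$.

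**Step 1: An open set of values of $Q$.** For $u:M\to\mathbb R^N$ define a bundle map

$$
L_u:M\times\mathbb R^N\to T^*M\oplus S^2T^*M\oplus T^*M\oplus\mathbb R,\qquad
L_uv=\big(v\cdot du,\ v\cdot\nabla^2u,\ v\cdot d\Delta u,\ v\cdot\Delta^2u\big).
$$

Let $\mathcal U\subset C^\infty(M,\mathbb R^N)$ be the open set of embeddings for which $L_u$ is surjective at every point.

For a suitable $N$ this set is nonempty. Indeed, compose any embedding with the map consisting of all monomials of degrees $1$ to $4$. For the resulting $u$, the functions $\varphi=v\cdot u$ with $v\in\mathbb R^N$ realize every 4-jet, modulo constants, at each point. The values of $d\varphi$, $\nabla^2\varphi$, $d\Delta\varphi$ and $\Delta^2\varphi$ at that point can then be prescribed in turn, using the Taylor terms of degrees $1$, $2$, $3$ and $4$.

Given $u\in\mathcal U$, a symmetric 2-tensor $\gamma$ and a function $\eta$, set

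$$
v=L_u^*(L_uL_u^*)^{-1}\big(0,\ -\tfrac12\gamma,\ 0,\ \tfrac12(\eta+\Delta\operatorname{tr}\gamma)\big).\tag{3.4}
$$

Differentiating $v\cdot du=0$ gives $\partial_iu\cdot\partial_jv=-v\cdot\nabla^2_{ij}u=\frac12\gamma_{ij}$. The product rule gives

$$
\Delta u\cdot\Delta v=\Delta(v\cdot\Delta u)-2\operatorname{div}(v\cdot\nabla\Delta u)+v\cdot\Delta^2u=\tfrac12\eta.
$$

Thus $DQ(u)v=(\gamma,\eta)$. Since (3.4) is a differential operator in $(u,\gamma,\eta)$, the Nash–Moser theorem shows that $Q(\mathcal U)$ is open in the $C^\infty$ topology.

**Step 2: Oscillation.** Let $h'>0$ be smooth, and let $\varphi_1,\dots,\varphi_{n_0}$ be the components of $\Phi_0$. Define

$$
b=\Big(h'\Big/\sum_j|\nabla\varphi_j|^4\Big)^{1/2},\qquad\Psi_\tau=\tau^{-2}b\,\big(e^{i\tau\varphi_j}\big)_{j}:M\to\mathbb C^{n_0}.
$$

Then $d\Psi_\tau\cdot d\Psi_\tau=\tau^{-2}b^2g+n_0\tau^{-4}db\otimes db$, and

$$
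|\Delta\Psi_\tau|^2=\sum_j\Big[\big(b|\nabla\varphi_j|^2-\tau^{-2}\Delta b\big)^2+\tau^{-2}\big(2\nabla b\cdot\nabla\varphi_j+b\Delta\varphi_j\big)^2\Big].
$$

No oscillating factor remains in these expressions. Hence $Q(\Psi_\tau)\to(0,h')$ in $C^\infty$ as $\tau\to\infty$.

**Step 3: Assembly.** Choose $u\in\mathcal U$, scaled so that $g-du\cdot du$ is positive definite. By Nash's theorem [20] this metric is induced by some map $\Phi_1$. Fix $\delta\in(0,1)$ so small that

$$
h':=h-(1-\delta)|\Delta\Phi_0|^2-\delta|\Delta\Phi_1|^2-\delta|\Delta u|^2>0.
$$

By Steps 1 and 2, for large $\tau$ there is $\tilde u\in\mathcal U$ with

$$
Q(\tilde u)=Q(u)+\delta^{-1}\big((0,h')-Q(\Psi_\tau)\big).
$$

The map $\Phi=\big(\sqrt{1-\delta}\,\Phi_0,\ \sqrt\delta\,\Phi_1,\ \sqrt\delta\,\tilde u,\ \Psi_\tau\big)$ satisfies $Q(\Phi)=(g,h)$. It is an embedding because $\tilde u$ is. □

### 3.3 Pinched immersions of fibre bundles

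In §3.3 and §3.4 manifolds may be disconnected.

**Definition 2.** *Let $0<c<1$. An immersion is **$c$-pinched** if $|A|^2<c|H|^2$ at every point. We write $\mathcal P_c$ for the class of closed manifolds having a $c$-pinched immersion in some Euclidean space.*

Pinching is an open, scale invariant condition on the 2-jet of a map. The round cylinder $S^j\times\mathbb R^k$ is $c$-pinched exactly when $cj>1$. An immersion is $\frac12$-pinched exactly when $W<0$. So Propositions 1 and 2, with $U=0$, give

$$
M\in\mathcal P_{1/2}\ \Longrightarrow\ M\text{ has an embedding with }\|I_\sigma(1)-1\|_{L^\infty}=O(\sigma^4).\tag{3.5}
$$

**Lemma 2.** *Let $\pi:E\to B$ be a submersion and $\beta$ a Euclidean immersion of $B$. Suppose that $\Psi:E\to\mathbb R^n$ restricts to a $c$-pinched immersion on each fibre. Then on any compact subset of $E$, the map $(\Psi,\Lambda\,\beta\circ\pi)$ is a $c$-pinched immersion for all large $\Lambda$.*

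*Proof.* Take local coordinates $(y,b)$ with $\pi(y,b)=b$. Near a point $(y_0,b_0)$ substitute $b=b_0+z/\Lambda$. As $\Lambda\to\infty$, the first and second derivatives of our map at $(y,z)=(y_0,0)$ converge to those of

$$
(y,z)\mapsto\big(\Psi(y,b_0),\ d\beta(b_0)z\big).
$$

The convergence is uniform for $(y_0,b_0)$ in compact sets. The limit is the product of an immersed fibre with a linear space, so it is $c$-pinched. Openness and compactness finish the proof. □

**Lemma 3.** *Let $E$ be a fibre bundle over a closed manifold.*

*(a) If the fibre is $\mathbb{HP}^2$ and the structure group is $PSp(3)$, then $E\in\mathcal P_c$ for all $c>\frac13$.*

*(b) If the fibre is $\mathbb{CP}^2$ and the structure group is $PU(3)\rtimes\mathbb Z_2$, then $E\in\mathcal P_c$ for all $c>\frac12$.*

*Proof.* Let $\mathbb F=\mathbb C$ or $\mathbb H$, and $\ell=\dim_{\mathbb R}\mathbb F$. The Veronese embedding realizes $\mathbb{FP}^2$ as the set of rank one projections in the space of Hermitian $3\times3$ matrices, with inner product $\operatorname{Re}\operatorname{tr}(PP')$. The structure group acts orthogonally on this space and transitively on the image.

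In the chart

$$
z\in\mathbb F^2\mapsto\frac1{1+|z|^2}\begin{pmatrix}1&z^*\\ z&zz^*\end{pmatrix}
$$

the quadratic term is $\operatorname{diag}(-|z|^2,zz^*)$, which is normal at $z=0$. Let $e_1,\dots,e_{2\ell}$ be the standard real basis of $\mathbb F^2$. The vectors $e_i/\sqrt2$ are orthonormal for the induced metric, and in this basis

$$
A_{ij}=\operatorname{diag}\big(-\delta_{ij},\ \tfrac12(e_ie_j^*+e_je_i^*)\big).
$$

So $|A_{ii}|^2=2$. For $i\ne j$, we have $|A_{ij}|^2=\frac12$ if $e_i$ and $e_j$ lie in different factors of $\mathbb F^2$, and $A_{ij}=0$ otherwise. Also $H=\operatorname{diag}(-2\ell,\ell,\ell)$. Therefore

$$
\frac{|A|^2}{|H|^2}=\frac{4\ell+\ell^2}{6\ell^2}=\begin{cases}1/2,&\mathbb F=\mathbb C,\\ 1/3,&\mathbb F=\mathbb H.\end{cases}\tag{3.6}
$$

Now $E$ lies in the associated vector bundle of Hermitian matrices. This bundle embeds, isometrically on fibres, in a trivial bundle $B\times\mathbb R^n$. Let $\Psi$ be the resulting map $E\to\mathbb R^n$ and apply Lemma 2. □

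### 3.4 Surgery of pinched immersions

A surgery of codimension $q$ replaces an embedded $S^k\times D^q\subset M$, where $k+q=d$, by $D^{k+1}\times S^{q-1}$. We adapt the bending construction of [6]; compare [3] for the case $c=1$.

**Proposition 3.** *If $c(q-1)>1$, then $\mathcal P_c$ is closed under surgeries of codimension $q$.*

*Proof.* Let $\Phi_0$ be a $c$-pinched immersion of $M_0=M$. By uniqueness of tubular neighborhoods, we may describe the surgery by the normal exponential map $e_0:S^k\times D^q\to M_0$ of an embedded sphere with an orthonormal normal framing. Here $D^q$ is a small disc.

Let $\Phi_1$ be the inclusion of $M_1=S^d$ in $\mathbb R^{k+1}\times\mathbb R^q$. It is $c$-pinched since $cd>1$. Put $e_1(x,r\omega)=(x\cos r,\omega\sin r)$ for $\omega\in S^{q-1}$. The complement of an open tube $\{r<\varepsilon\}$ in $M_1$ is $D^{k+1}\times S^{q-1}$. So the surgered manifold is obtained by removing the two $\varepsilon$-tubes and identifying $e_0(x,\varepsilon\omega)$ with $e_1(x,\varepsilon\omega)$.

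**Step 1: The curvature of a neck.** We treat both manifolds together, as $M'=M_0\sqcup M_1$ with its immersion $\Phi$. Let $r$ be the distance to the core spheres. The level sets of $r$ have $q-1$ principal curvatures $r^{-1}+O(1)$ and $k$ principal curvatures $O(1)$.

Consider a plane curve $(r(s),t(s))$ with

$$
r'=-\cos\theta,\qquad t'=\sin\theta,\qquad0\le\theta\le\pi/2.
$$

It defines the hypersurface of $M'\times\mathbb R$ with points $(e_i(x,r(s)\omega),t(s))$ and unit normal $\sin\theta\,\partial_r+\cos\theta\,\partial_t$. Immerse this hypersurface by $\Phi\times\mathrm{id}$.

Its second fundamental form is an orthogonal sum $A'\oplus A''$. Here $A'$ is the restriction of the second fundamental form of $\Phi\times\mathrm{id}$, and $A''$ is the second fundamental form inside $M'\times\mathbb R$. The quantity $\mathcal G(A)=c|\operatorname{tr}A|^2-|A|^2$ is additive over orthogonal sums. So we need $\mathcal G(A')+\mathcal G(A'')>0$.

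The matrix of $A'$ arises from that of $A$ by multiplying the radial row and column by $\cos\theta$. Since $1-\cos\theta\le\sin^2\theta$ and $\mathcal G(A)>0$, there is a constant $C$ with

$$
\mathcal G(A')>-C\sin^2\theta.\tag{3.7}
$$

Put $\mu=r^{-1}\sin\theta$. Up to a common sign, $A''$ has $q-1$ eigenvalues $\mu(1+O(r))$, $k$ eigenvalues $\mu\,O(r)$, and one eigenvalue $-\theta'$. Now $c(q-1)^2-(q-1)>0$. By continuity and homogeneity there are $a,r_0>0$ such that $\mathcal G(A'')\ge a\mu^2$ whenever

$$
0<r\le r_0,\qquad0\le\theta'\le a\,r^{-1}\sin\theta.\tag{3.8}
$$

Decrease $r_0$ so that $Cr_0^2\le a$. By (3.7), the hypersurface is then $c$-pinched wherever (3.8) holds. We may take $r_0$ as small as we wish.

**Step 2: The curve.** Start at $r=r_0$ with $\theta=0$, where the hypersurface is $M'$ itself. On $0\le s\le r_0/2$ let $\theta=\theta_0\chi_0(s)$. Here $\chi_0$ rises smoothly from $0$ to $1$ and is constant near both ends. For small $\theta_0>0$ this piece is $C^2$-close to a compact piece of $M'$, so it is $c$-pinched.

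Continue by solving

$$
\theta'=\tfrac a2\,\chi_1(s)\,r^{-1}\sin\theta,
$$

where $\chi_1$ rises smoothly from $0$ to $1$ on a short interval and then stays equal to $1$. Once $\chi_1=1$, the quantity $r^{a/2}\sin\theta$ is a positive constant, so $r$ stays bounded away from zero. Also $\theta'\ge\frac a2r_0^{-1}\sin\theta_0$ while $\theta\le\pi/2$. Hence $\theta$ reaches $\pi/2$ in finite time.

To stop there smoothly, continue the solution slightly and replace $\theta$ by $\psi(\theta)$. Here $\psi$ is smooth with $0\le\psi'\le1$, equals the identity below $\frac\pi2-\eta$, and equals $\frac\pi2$ above $\frac\pi2+\eta$. Extend the new angle by the constant $\pi/2$ and recompute $r$ and $t$. Because we used $a/2$ in the differential equation, (3.8) still holds for small $\eta$.

We obtain $c$-pinched immersions of the complements of the two core spheres. Their ends are the cylinders $(\Phi_ie_i(x,\varepsilon\omega),t)$, $i=0,1$, with a common radius $\varepsilon<r_0$.

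**Step 3: Joining the ends.** For $0\le\tau\le\pi/2$ put

$$
F_\tau(x,v)=\big(\cos\tau\;\Phi_0e_0(x,v),\ \sin\tau\;\Phi_1e_1(x,v)\big).
$$

At $v=0$ the derivative $\partial_xF_\tau$ is injective, $\partial_vF_\tau$ is a linear isometry, and their images are orthogonal. In local coordinates on $S^k$, as $\varepsilon\to0$,

$$
\varepsilon^{-1}\big(F_\tau(x_0+\varepsilon z,\varepsilon\omega)-F_\tau(x_0,0)\big)\longrightarrow\partial_xF_\tau(x_0,0)z+\partial_vF_\tau(x_0,0)\omega.
$$

The convergence is in $C^2$ for $|z|\le1$ and $\omega\in S^{q-1}$, uniformly in $x_0$ and $\tau$. The limit parametrizes a round cylinder $\mathbb R^k\times S^{q-1}$, which is $c$-pinched. So if $r_0$ was chosen small enough, every map $(x,\omega)\mapsto F_\tau(x,\varepsilon\omega)$ is a $c$-pinched immersion.

Let $\tau(b)$, $0\le b\le1$, go smoothly from $0$ to $\pi/2$ and be constant near both ends. By Lemma 2, for large $\Lambda$ the map

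$$
(x,\omega,b)\mapsto\big(F_{\tau(b)}(x,\varepsilon\omega),\ \Lambda b\big)
$$

is a $c$-pinched immersion of $S^k\times S^{q-1}\times[0,1]$. Near its two boundary components it agrees with the cylinders of Step 2, after translating $t$ and, for the second cylinder, reversing $t$. Truncating those cylinders and gluing gives a $c$-pinched immersion of the surgered manifold. □

### 3.5 Proof of Theorem 2

The converse statement is now immediate. Round $S^3$ and $S^4$ are $\frac12$-pinched, so (3.5) applies. We have $W=0$ on round $S^2$, on the product of two round 2-spheres, and, by (3.6), on the Veronese $\mathbb{CP}^2$.

For the direct statement, Proposition 1 gives a smooth $f>0$ with $\Delta f+Wf=0$. In particular

$$
\int_XWf\,dV=0.\tag{3.9}
$$

Let $A^\circ$ be the trace-free part of $A$, so that $|A^\circ|^2=|A|^2-|H|^2/d$. For $d\ge2$, a connected closed submanifold with $A^\circ\equiv0$ is a round sphere.

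**Step 1: Scalar curvature.** If $d=1$, then $W=\frac14|A|^2$, and (3.9) is impossible for a closed curve. If $d=2$, then $W=\frac12|A^\circ|^2$, and (3.9) proves (a).

Let $d\ge3$ and $\hat g=f^{4/(d-2)}g$. By the conformal transformation law and (3.1), its scalar curvature satisfies

$$
f^{\frac4{d-2}}\hat R=R-\frac{4(d-1)}{d-2}\,\frac{\Delta f}f=R+\frac{4(d-1)}{d-2}\,W=\frac d{d-2}\,|A^\circ|^2.\tag{3.10}
$$

A round sphere has $W<0$ and violates (3.9). So $\hat R\ge0$ and $\hat R\not\equiv0$. The lowest eigenvalue of the conformal Laplacian of $\hat g$ is therefore positive. Its positive eigenfunction gives a conformal metric of positive scalar curvature.

**Step 2: Dimension three.** We combine the second variation of a weighted length, as used by Shen and Ye [21], with Fenchel's theorem. The latter states that a closed curve in $\mathbb R^n$ has total curvature at least $2\pi$, with equality only for plane convex curves.

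Let $\tilde X$ be $X$ if $X$ is orientable, and its orientation cover otherwise. It is immersed in $\mathbb R^n$. Suppose that $\tilde X$ is not simply connected. Then some smooth closed curve $\gamma$ minimizes $\int f^2ds$ in a nontrivial free homotopy class, because this functional is the length for the metric $f^4g$.

Let $s$ be the $g$-arclength, $T=\gamma'$, $\mathbf k=\nabla_TT$ and $l=\log f$. The symbol $\perp$ refers to the normal bundle of $\gamma$ in $\tilde X$. The first variation gives $\mathbf k=2(\nabla l)^\perp$. For a $C^1$ normal field $\xi$, the second variation along $\exp_\gamma(t\xi)$ gives

$$
0\le\int_\gamma f^2\Big(|\nabla_T^\perp\xi|^2-\langle\mathrm{Rm}(\xi,T)T,\xi\rangle+2\nabla^2l(\xi,\xi)-\langle\xi,\mathbf k\rangle^2\Big)ds.\tag{3.11}
$$

Parallel transport in the normal bundle around $\gamma$ is a rotation by an angle $\phi\in[-\pi,\pi]$. Let $\kappa$ be the curvature of $\gamma$ in $\mathbb R^n$, so that $\kappa^2=|\mathbf k|^2+|A(T,T)|^2$. Rotate a parallel orthonormal normal frame with angular speed

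$$
\omega=-\phi\,\kappa\Big/\int_\gamma\kappa\,ds.
$$

The resulting frame $E_2,E_3$ closes up. By Fenchel's theorem, $|\omega|\le\kappa/2$.

Add (3.11) for $\xi=E_2/f$ and $\xi=E_3/f$, using

$$
f^2|\nabla^\perp_T\xi|^2=l'^2+\omega^2,\qquad\Delta l=-W-l'^2-\tfrac14|\mathbf k|^2,\qquad\nabla^2l(T,T)=l''-\tfrac12|\mathbf k|^2.
$$

Since $\int_\gamma l''ds=0$, we obtain

$$
0\le\int_\gamma\Big(2\omega^2-\tfrac12|\mathbf k|^2-\mathrm{Ric}(T,T)-2W\Big)ds.\tag{3.12}
$$

Put $E_1=T$ and $H'=A_{22}+A_{33}$. The Gauss equation and the inequality $|A_{22}|^2+|A_{33}|^2\ge\frac12|H'|^2$ give

$$
\mathrm{Ric}(T,T)=A_{11}\cdot H'-|A_{12}|^2-|A_{13}|^2,\qquad
2W\ge\tfrac12|A_{11}|^2-A_{11}\cdot H'+2|A_{12}|^2+2|A_{13}|^2.
$$

Hence (3.12) implies

$$
0\le\int_\gamma\Big(2\omega^2-\tfrac12\kappa^2-|A_{12}|^2-|A_{13}|^2\Big)ds.
$$

The integrand is nonpositive, so it vanishes. Thus $|\phi|=\pi$, $\int_\gamma\kappa\,ds=2\pi$ and $A_{12}=A_{13}=0$.

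The last condition shows that a parallel normal field of $\gamma$ in $\tilde X$ is also parallel in the normal bundle of $\gamma$ in $\mathbb R^n$. But $\gamma$ is a closed plane curve, so that bundle has trivial holonomy. This gives $\phi=0$, a contradiction.

So $\tilde X$ is simply connected and $\pi_1(X)$ is finite. A closed nonorientable 3-manifold has positive first Betti number, so $X=\tilde X$. Part (b) follows from Perelman's solution of the Poincaré conjecture [19].

**Step 3: Dimension four.** The isotropic curvature of an orthonormal frame is

$$
\mathcal K=K_{13}+K_{14}+K_{23}+K_{24}-2\,\mathrm{Rm}_{1234},
$$

where the $K_{ij}$ are sectional curvatures. We first show that $\mathcal K\ge-2W$. Estimates of this type are known in the theory of pinched submanifolds; see for example [26].

Both sides are sums over an orthonormal basis of normal vectors, so it suffices to consider one scalar component $(a_{ij})$ of $A$. Put $s_1=a_{11}+a_{22}$, $s_2=a_{33}+a_{44}$ and $s_3=a_{13}^2+a_{14}^2+a_{23}^2+a_{24}^2$. By the Gauss equation, the contribution to $\mathcal K$ is at least

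$$
s_1s_2-s_3-2|a_{13}a_{24}-a_{14}a_{23}|\ \ge\ s_1s_2-2s_3\ \ge\ \tfrac12(s_1+s_2)^2-\sum_{i,j}a_{ij}^2.
$$

The right side is the contribution to $-2W$.

In dimension four, $\mathcal K$ equals $R/3$ plus components of the Weyl tensor. So for $\hat g=f^2g$,

$$
f^2\hat{\mathcal K}=\mathcal K-2\Delta f/f=\mathcal K+2W\ge0.
$$

Thus $\hat g$ has nonnegative isotropic curvature, and it is not scalar flat by Step 1.

By Micallef and Wang [18, Theorems 4.9 and 4.10], a closed simply connected 4-manifold with such a metric admits a metric of positive isotropic curvature, or is diffeomorphic to $\mathbb{CP}^2$, or is a product of two surfaces (see also the proof of Theorem 1.6 in [2]). In the first case it is diffeomorphic to $S^4$, by Hamilton [8] and Chen and Zhu [1]. In the last case both surfaces are spheres. This proves (c). □

### 3.6 Proofs of Theorems 1 and 3

We use two results on bordism. In both, the total space may be empty or disconnected.

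**(B1)** (Stolz [24, Theorem B], Kreck and Stolz [15].) A closed spin manifold with $\alpha=0$ is spin bordant to the total space of an $\mathbb{HP}^2$-bundle with structure group $PSp(3)$.

**(B2)** (Führing [4, Theorem 1.1].) A closed oriented manifold of positive dimension is oriented bordant to the total space of a $\mathbb{CP}^2$-bundle with structure group $PU(3)\rtimes\mathbb Z_2$.

**Proof of Theorem 1.** Clearly (a) implies (b). By Theorem 2 and §1.3, (b) implies (c). Assume (c) and fix $c\in(\frac13,1)$. We show that $M\in\mathcal P_c$. Taking $c=\frac12$ and applying (3.5) then gives (a).

By Proposition 3, $\mathcal P_c$ is closed under surgeries of codimension at least four, and in particular under connected sums.

If $d=5$, then $M$ is diffeomorphic to $S^5$. If $d=6$, it is $S^6$ or a connected sum of copies of $S^3\times S^3$ [22, 13]. The product of two unit 3-spheres has $|A|^2/|H|^2=\frac13$. So $M\in\mathcal P_c$ in these cases.

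Let $d\ge7$. By (B1) and Lemma 3, there is a connected spin bordism $Y$ between $M$ and a manifold $N\in\mathcal P_c$. We may assume $N\neq\emptyset$ by adding a sphere.

Since $\dim Y\ge8$ and $Y$ is spin, the classes in $\pi_j(Y)$ for $j\le3$ are represented by embedded spheres with trivial normal bundles. Spin surgeries in the interior kill these groups successively, so we may take $Y$ to be 3-connected. As $M$ is 2-connected, the pair $(Y,M)$ is 3-connected.

By Wall [27, Theorem 3], if $(Y,M)$ is $r$-connected and $r\le\dim Y-4$, then $Y$ is built from $M\times[0,1]$ by handles of index greater than $r$. Apply this with $r=3$ and read the decomposition from $N$. A handle of index $q\le d$ becomes a surgery of codimension $q\ge4$, and a handle of index $d+1$ adds a disjoint sphere. Hence $M\in\mathcal P_c$. □

**Proof of Theorem 3.** If (2.1) holds, Lemma 1 gives $W\le2\varepsilon|A|^2$. By (3.1), $R\ge(1-8\varepsilon)|A|^2$. So $R$ is nonnegative and not identically zero, and a conformal change makes it positive, as in §3.5.

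Conversely, let $M$ admit positive scalar curvature and let $c\in(\frac12,1)$. Gromov and Lawson [6, proofs of Theorems B and C] show that $M$ is obtained from a nonempty manifold $N$ by surgeries of codimension at least three in either of two cases:

- $M$ is spin and is spin bordant to $N$;
- $M$ is not spin and is oriented bordant to $N$.

By (B1), (B2) and Lemma 3 we can take $N\in\mathcal P_c$. Proposition 3 then gives a $c$-pinched immersion of $M$.

For this immersion $R>0$ and $4W=|A|^2-R<\frac{2c-1}{1-c}R$. Choose $c$ so close to $\frac12$ that $W<\varepsilon R$. Proposition 2 gives an embedding with the same metric and $W=\varepsilon R$. For that embedding $|A|^2=(1+4\varepsilon)R>0$, so $0<W\le\varepsilon|A|^2$. By Lemma 1,

$$
|I_\sigma(1)-1|\le\tfrac\varepsilon2|A|^2\sigma^2+O(\sigma^4).
$$

Since $|A|$ is bounded away from zero, (2.1) holds for small $\sigma$. □

## 4 Decision Boundaries and Learning Rates

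### 4.1 Proof of Theorem 4

Let $Z=f_\rho^{-1}(0)$, a nonempty closed hypersurface. Fix an embedding $\Phi_0$ with potential $W$, and put $\mu=1+\max|W|$. We shall construct $f$ such that $f/f_\rho$ is smooth and positive, while $-\Delta f/f$ is smooth and at least $\mu$.

**Step 1: Spreading the decision boundary.** For small $\varepsilon$ choose a maximal $3\varepsilon$-separated set $\{x_j\}$. In normal coordinates at $x_j$ take a flat $(d-1)$-disc $D_j$ of radius $\varepsilon$ centred at $x_j$. These discs are disjoint.

The balls of radius $3\varepsilon$ about the $x_j$ cover $M$, with overlap bounded independently of $\varepsilon$. Apply on each ball the rescaled Poincaré inequality for functions with zero trace on $D_j$, and sum. For every $\varphi\in H^2_1(M)$ with zero trace on $\bigcup_jD_j$ we get

$$
\int_M\varphi^2dV\le C\varepsilon^2\int_M|\nabla\varphi|^2dV,\tag{4.1}
$$

with $C$ independent of $\varepsilon$. Fix $\varepsilon$ so that $C\varepsilon^2\mu<1$.

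Choose equally many disjoint small discs in $Z$, and thicken both families to disjoint $d$-balls, with matching orientations if $M$ is orientable. Since $M$ is connected and $d\ge2$, the disc theorem gives a diffeomorphism $\psi$ of $M$ with $\psi(Z)\supset\bigcup_jD_j$.

Replace $\Phi_0$ by $\Phi_0\circ\psi$, which does not change $\mu$. By (4.1), the first Dirichlet eigenvalue of each region $M_\pm=\{\pm f_\rho\ge0\}$ now exceeds $\mu$. So on $M_\pm$ the problem

$$
-\Delta w=\mu w,\qquad w|_Z=1
$$

has a solution, smooth up to the boundary. It satisfies $w\ge1$ by the maximum principle applied to $w-1$.

**Step 2: A function near $Z$.** Let $t$ be the signed distance to $Z$, with the sign of $f_\rho$. Near $Z$ put

$$
v=t-\tfrac12t^2\Delta t-C_1t^3.
$$

Since $|\nabla t|=1$, the smooth function $\Delta v$ vanishes on $Z$. Thus $-\Delta v/v$ is smooth near $Z$. On $Z$ it equals $6C_1$ plus a function independent of $C_1$. Choose $C_1$ large and then $\delta$ small, so that $v/t>0$ and $-\Delta v/v\ge\mu$ on the collar $|t|\le\delta$.

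**Step 3: Gluing.** Let $\chi$ be smooth and concave on $[0,\infty)$, with $\chi(s)=s$ for $s\le\frac12$ and $\chi(s)=1$ for $s\ge2$. The function $\Gamma(s_1,s_2)=s_2\chi(s_1/s_2)$ on $(0,\infty)^2$ is positive, concave, homogeneous of degree one, and nondecreasing in each variable.

Choose $C_2$ so large that $C_2|v|\ge2w$ for $\delta/2\le|t|\le\delta$. Define

$$
f=\operatorname{sgn}(f_\rho)\cdot\begin{cases}\Gamma(C_2|v|,w)&\text{on }\{0<|t|\le\delta\},\\ w&\text{outside the collar,}\end{cases}
$$

and $f=0$ on $Z$. Then $f=C_2v$ near $Z$. So $f$ is smooth, $f/f_\rho$ is smooth and positive, and $U=-\Delta f/f$ is smooth.

On $\{0<|t|\le\delta\}$, concavity, monotonicity and Euler's identity give

$$
\Delta|f|\le\partial_1\Gamma\cdot C_2\Delta|v|+\partial_2\Gamma\cdot\Delta w\le-\mu\big(\partial_1\Gamma\cdot C_2|v|+\partial_2\Gamma\cdot w\big)=-\mu|f|.
$$

Hence $U\ge\mu>W$ on all of $M$. Proposition 2 gives an embedding with the same metric and potential $U$. On it $f$ solves (3.3). Multiply $f$ by a positive constant so that $\varrho=f/f_\rho$ has integral one, and apply Proposition 1. □

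### 4.2 Learning rates for Parzen windows

Let $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ be independent samples from a distribution on $X\times\{1,-1\}$ with regression function $f_\rho$ and marginal density $\varrho\in L^2(X)$. The Parzen window estimator of $f=f_\rho\varrho$ is

$$
f_{\mathbf z,\sigma}(x)=\frac1{m(\sqrt{2\pi}\sigma)^d}\sum_{i=1}^my_iK_\sigma(x,x_i).
$$

Its sign is the Parzen window classifier. When all labels equal $1$, it is the kernel density estimator of $\varrho$.

**Corollary 2.** *(a) Suppose that all labels equal $1$, and that $X$ admits no metric of positive scalar curvature or is a 3-manifold other than $S^3$. Then for every density $\varrho\in L^2(X)$ there are $c,\sigma_0>0$ such that*

$$
\inf_{0<\sigma\le\sigma_0}\mathbb E\,\|f_{\mathbf z,\sigma}-\varrho\|^2_{L^2(X)}\ge c\,m^{-\frac4{d+4}}\qquad\forall m\ge1.
$$

*(b) Let $f$ be the uniform density on an embedding from Theorem 1(a), with all labels equal to $1$, or let $f=f_\rho\varrho$ on an embedding from Theorem 4. Then, taking $\sigma=m^{-1/(d+8)}$,*

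$$
\mathbb E\,\|f_{\mathbf z,\sigma}-f\|^2_{L^2(X)}=O\big(m^{-\frac8{d+8}}\big).
$$

*Proof.* The estimator has mean $I_\sigma(f)$. Its integrated variance is

$$
\frac1m\Big((2\pi\sigma^2)^{-d}\int_X\int_XK_\sigma(x,y)^2\varrho(y)\,dV(x)\,dV(y)-\|I_\sigma(f)\|_{L^2(X)}^2\Big).
$$

We have $K_\sigma^2=K_{\sigma/\sqrt2}$, and $I_\sigma$ is uniformly bounded on $L^2(X)$ [29, Proposition 4]. So Lemma 1 gives, as $\sigma\to0$ and uniformly in $m$,

$$
\mathbb E\,\|f_{\mathbf z,\sigma}-f\|_{L^2(X)}^2=\|I_\sigma(f)-f\|_{L^2(X)}^2+\frac{1+o(1)}{m(2\sqrt\pi\sigma)^d}.
$$

In case (a), Theorem 2 bounds the first term below by a positive multiple of $\sigma^4$ for small $\sigma$. Minimizing over $\sigma$ gives the claim. In case (b), the first term is $O(\sigma^8)$. □
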